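\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb}

\def\R{\mathcal{R}}
\def\Sg{\mathcal{S}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{prf}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\begin{frontmatter}

\title{Optimal Decay Rate of a Simple Reparable System with Prescribed Mean Repair Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast a simple reparable system can approach its steady state. The failure rate $\lambda$ is constant. The design variable is the repair rate, which depends only on the elapsed repair time, may contain impulses, and must give a prescribed mean repair time $m$. Let $\tau$ solve $\int_0^\tau(1-e^{-\lambda x})\,dx/x=\log(1+\lambda m)$. If no repair lasts longer than $l$, we prove that the largest exponential decay rate is
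\[
\tau^{-1}\big[\log(l/\tau)+\log\log(l/\tau)-\log(1-e^{-\lambda\tau})+o(1)\big],\quad l\to\infty .
\]
Without a bound on the repair time, the smallest distance to the steady state at time $t$, in operator norm, is $\exp\{-(t/\tau)(\log t+\log\log t+O(1))\}$. Exactly one repair law attains the leading term as $t\to\infty$. It waits until the elapsed repair time is $\tau$, applies one impulse, and then follows a delay equation of Dickman type. The method also determines, up to a bounded error as $l\to\infty$, the largest spectral gap of a renewal equation whose lifetime density has a given mean and is supported in $[0,l]$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A reparable system alternates between operation and repair, and its performance is usually summarized by its steady-state availability. This number describes the device only after the transient has died out. The speed of convergence to the steady state is therefore a basic property of a maintenance policy, and this paper is concerned with the largest speed that can be achieved. We work with the two-state case of Chung's model \cite{Chung}, in the form studied by Hu, Lai, Xu and Zheng \cite{HLXZ}:
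\begin{align}
&\frac{dp_0(t)}{dt}=-\lambda p_0(t)+\int_0^l\mu(x)p_1(x,t)\,dx,\label{eq1}\\
&\frac{\partial p_1(x,t)}{\partial t}+\frac{\partial p_1(x,t)}{\partial x}=-\mu(x)p_1(x,t),\label{eq2}
\end{align}
with the boundary condition
\begin{equation}
p_1(0,t)=\lambda p_0(t).\label{BC}
\end{equation}
A new device corresponds to the initial conditions
\begin{equation}
p_0(0)=1,\quad p_1(x,0)=0.\label{IC}
\end{equation}
Here $p_0(t)$ is the probability that the device works at time $t$; $p_1(\cdot,t)$ is the density of the elapsed repair time on the event that it is down; $\lambda>0$ is the failure rate; $\mu(x)\ge0$ is the repair rate; and $l\le\infty$ is the maximal repair time. The model rests on three hypotheses:
\begin{enumerate}
\item Working times are exponentially distributed;
\item All working times and repair times are independent;
\item A repair starts at the moment of failure and restores the device fully.
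\end{enumerate}
That $l$ is the maximal repair time is expressed by
\begin{equation}
\int_0^{l'}\mu(x)\,dx<\infty\quad\text{for } l'<l,\qquad \int_0^l\mu(x)\,dx=\infty.\label{rate}
\end{equation}

Xu, Yu and Zhu \cite{XYZ} proved well-posedness and asymptotic stability by semigroup methods, and Hu, Xu, Yu and Zhu \cite{HXYZ} obtained exponential convergence through quasi-compactness. For $l<\infty$, Hu \cite{Hu} showed that the semigroup is eventually compact. The work on control includes distributed inputs \cite{HK,WZH}, impulses at given running times \cite{HLXZ}, optimal repair rate design \cite{BHM,HL}, and bilinear controllability by repair rates that depend on the running time \cite{AH}. Guaranteed speeds of convergence for availability and for renewal sequences are given, for example, in \cite{BL,VZ}. To our knowledge, the largest possible speed has not been determined, even in order of magnitude.

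This paper aims at finding that speed and the policy that attains it. We impose two requirements on the design:
\begin{enumerate}
\item The repair rate is nonnegative and depends only on the elapsed repair time. It may contain impulses, which restore at once a fraction of the devices whose repair has lasted a given time;
\item The mean repair time has a prescribed value $m>0$. Equivalently, the steady-state availability $1/(1+\lambda m)$ is prescribed.
\end{enumerate}
Without the second requirement one would simply repair instantly. The answer depends on the numbers $\tau>0$ and $a\in(0,1)$ defined by
\begin{equation}
\int_0^\tau k_\lambda(x)\,dx=\log(1+\lambda m),\qquad k_\lambda(x)=\frac{1-e^{-\lambda x}}{x},\qquad a=1-e^{-\lambda\tau}.\label{tau}
\end{equation}
Our main result, Theorem \ref{Tmain}, states that for fixed $\lambda$ and $m$ the largest exponential decay rate $\gamma^*(l)$ satisfies
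\[
\tau\gamma^*(l)=\log\frac l\tau+\log\log\frac l\tau-\log a+o(1),\quad l\to\infty.
\]
Thus allowing rare long repairs makes the convergence arbitrarily fast at no loss of availability, but the gain is only logarithmic in $l$. For $l=\infty$ the fastest possible decay is $\exp\{-(1+o(1))\,t\log t/\tau\}$, and only one repair law achieves it. This law contains an impulse, and all asymptotically optimal designs converge to it as $l\to\infty$.

Several ideas come from other subjects. The upper bound is modeled on Littlewood's estimate of $L(1,\chi)$ under the generalized Riemann hypothesis \cite{Lit}, in which a zero-free half-plane allows an Euler product to be truncated. A harmonic renewal measure (cf.~\cite{GOT}) takes the place of the primes. We also use a half-plane form of the reflection argument behind the Erd\H{o}s--Lax inequality \cite{Lax}. The optimal law is a variant of Dickman's function, whose Laplace transform is well known to have no zeros \cite{Ten}, and it solves an integral equation of the type studied in \cite{GS}. The designs for finite $l$ are suggested by Kingman's approximation of the Poisson--Dirichlet law \cite{King}, and by the role of multiple roots in abscissa optimization \cite{BGMO}.

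The remaining sections are arranged as follows. In section 2, we formulate the design problem and prove that it has a solution. In section 3, we find the optimal rate for finite repair time. Section 4 treats unbounded repair time and identifies the optimal law. In section 5, we apply the method to the renewal equation.

\section{Optimal Repair Design}

Throughout sections 2--4, $\lambda$ and $m$ are fixed, and constants may depend on them. We write $\hat f(s)=\int_0^\infty e^{-sx}f(x)\,dx$, $f^{\pm}=\max\{\pm f,0\}$, and $*$ for convolution on $[0,\infty)$. The space $L^1_\sigma$ has the norm $\|f\|_\sigma=\int_0^\infty|f(x)|e^{\sigma x}\,dx$, which satisfies $\|f*g\|_\sigma\le\|f\|_\sigma\|g\|_\sigma$.

We describe a policy by the probability $R(x)$ that a repair lasts longer than $x$. An ordinary repair rate gives $R(x)=\exp(-\int_0^x\mu)$, and an impulse gives a jump of $R$.

\begin{definition}
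A repair law is a right-continuous nonincreasing function $R\colon[0,\infty)\to[0,1]$ with $\int_0^\infty R\,dx=m$. The set of repair laws is denoted by $\R$. For $m<l<\infty$, the set of those vanishing on $[l,\infty)$ is denoted by $\R_l$.
\end{definition}

The state space is $X=\mathbb R\times L^1(\{R>0\})$, with norm $|\cdot|+\|\cdot\|_{L^1}$. Integration along characteristics and conservation of mass turn \eqref{eq1}--\eqref{BC} into
\begin{align}
&p_1(x,t)=\begin{cases}\lambda p_0(t-x)R(x),&x<t,\\ p_1(x-t,0)R(x)/R(x-t),&x\ge t,\end{cases}\label{char}\\
&p_0(t)+\lambda(R*p_0)(t)=c-\int p_1(y,0)\frac{R(y+t)}{R(y)}\,dy,\label{volt}
\end{align}
where $c=p_0(0)+\int p_1(y,0)\,dy$. These equations make sense for every $R\in\R$, and we take them as the definition of the solution $P(t)=[p_0(t),p_1(\cdot,t)]^T=\Sg(t)P(0)$. They describe the Markov process formed by the state of the device and its elapsed repair time. Thus $\Sg(t)$ is a semigroup of positive contractions that preserve the mass $c$. Set
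\[
P_\infty=\frac{[1,\lambda R]^T}{1+\lambda m},\qquad \Pi P(0)=cP_\infty,\qquad d_R(t)=\|\Sg(t)-\Pi\|_{\mathcal L(X)}.
\]
Since $\Sg(t)\Pi=\Pi\Sg(t)=\Pi$, the function $d_R$ is nonincreasing and submultiplicative.

Let $G$ be the probability measure on $[0,\infty)$ with $G((x,\infty))=R(x)$. The characteristic function of the system is
\begin{equation}
D(s)=1+\lambda\hat R(s),\qquad sD(s)=s+\lambda-\lambda\int e^{-sx}\,G(dx).\label{D}
\end{equation}
It has no zeros in $\re s\ge0$, because $D(0)=1+\lambda m$ and $|s+\lambda|>\lambda$ at all other points of that half-plane. Define
\[
\gamma(R)=\sup\{\sigma\ge0\mid R\in L^1_\sigma\ \text{and}\ D(s)\ne0\ \text{for}\ \re s\ge-\sigma\}.
\]
If $R\in\R_l$, then $D$ is entire and tends to $1$ as $|s|\to\infty$ in any right half-plane, so $\gamma(R)>0$.

We use the Paley--Wiener theorem \cite[Chapter 2, Theorem 4.1]{GLS} in the following form: if $g\in L^1_\sigma$ and $1+\hat g\neq0$ for $\re s\ge-\sigma$, then $1/(1+\hat g)=1+\hat r$ for some $r\in L^1_\sigma$. Our main tool is the logarithm of $D$, represented by
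\begin{equation}
k=\sum_{j\ge1}\frac{(-1)^{j-1}\lambda^j}{j}R^{*j},\qquad v(x)=xk(x).\label{k}
\end{equation}

\begin{lemma}\label{Llog}
Let $R\in\R$. Then $e^{\lambda x}(1-v(x))$ is nondecreasing and equals $1$ at $x=0$, and
\begin{equation}
k(x)\le k_\lambda(x),\qquad |k(x)|\le\lambda e^{\lambda x}.\label{kbound}
\end{equation}
If $0<\sigma<\gamma(R)$, then $k,v\in L^1_\sigma$ and $D=\exp\hat k$ for $\re s\ge-\sigma$. In particular, in this case
\begin{equation}
\int_0^\infty k\,dx=\int_0^\tau k_\lambda\,dx.\label{mass}
\end{equation}
\end{lemma}

\begin{prf}
Since $0\le R^{*j}(x)\le x^{j-1}/(j-1)!$, the series \eqref{k} converges locally uniformly and $|k(x)|\le\lambda e^{\lambda x}$. For $\re s>\lambda$ we have $D=\exp\hat k$ and $\hat v=-D'/D$.

Let $p_0\ge0$ correspond to \eqref{IC}. By \eqref{volt}, $\hat p_0=1/(sD)$. By \eqref{D} this means $p_0'+\lambda p_0=\lambda p_0*G\ge0$, so $e^{\lambda t}p_0(t)$ is nondecreasing. The transform of $1-v$ is $1/s+D'/D=(sD)'\hat p_0$. Hence
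\[
1-v(x)=p_0(x)+\lambda\int_{[0,x]}y\,p_0(x-y)\,G(dy).
\]
This holds for every $x$, since both sides are right-continuous. After multiplication by $e^{\lambda x}$ the right side is nondecreasing and starts at $1$. In particular $v(x)\le1-e^{-\lambda x}$.

If $0<\sigma<\gamma(R)$, then $xR\in L^1_\sigma$ and $1/D=1+\hat r$ with $r\in L^1_\sigma$. Thus $v=\lambda xR+\lambda(xR)*r$ belongs to $L^1_\sigma$. So does $k$, which is locally integrable. The identity $D=\exp\hat k$ extends by analytic continuation, and $s=0$ gives \eqref{mass}.
\end{prf}

The following theorem relates $\gamma(R)$ to the decay of solutions.

\begin{theorem}\label{Tdecay}
Let $R\in\R$ and $\sigma>0$. If the solution with initial conditions \eqref{IC} satisfies $\|P(t)-P_\infty\|_X=O(e^{-\sigma t})$, then $\gamma(R)\ge\sigma$. Conversely, if $\sigma<\gamma(R)$, then for $t>0$
\begin{equation}
d_R(t)\le\frac{4\sigma}{e^{\sigma t}-1}\,\|\rho\|_\sigma\,e^{2\|k\|_\sigma},\quad\text{where}\quad\rho(t)=\sup_{R(y)>0}\frac{R(y+t)}{R(y)}.\label{dupper}
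\end{equation}
In particular, $\gamma(R)=-\lim_{t\to\infty}t^{-1}\log d_R(t)$ for every $R\in\R_l$.
\end{theorem}

\begin{prf}
Under \eqref{IC} we have $p_1(x,t)=0$ for $x>t$, and hence
\begin{equation}
\|P(t)-P_\infty\|_X\ge\frac{\lambda}{1+\lambda m}\int_t^\infty R\,dx.\label{tail}
\end{equation}
Put $q=p_0-(1+\lambda m)^{-1}$. If the left side of \eqref{tail} is $O(e^{-\sigma t})$, then $\hat R$ and $\hat q$ converge absolutely for $\re s>-\sigma$. The identity $((1+\lambda m)^{-1}+s\hat q)D=1$ extends to that half-plane, so $D$ has no zeros there.

For the converse, let $\|P(0)\|_X\le1$. Then $Q(t)=[q_0,q_1]^T=(\Sg(t)-\Pi)P(0)$ is a solution with mass zero and $\|Q(0)\|_X\le2$. By \eqref{volt}, $q_0+\lambda R*q_0=\eta$ with $|\eta|\le2\rho$. Since $1/D=\exp(-\hat k)$, we obtain
\[
q_0=\eta+\sum_{j\ge1}\frac{(-k)^{*j}*\eta}{j!},\qquad \|q_0\|_\sigma\le2\|\rho\|_\sigma e^{\|k\|_\sigma}.
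\]
By \eqref{char}, $\|Q\|_X\le|q_0|+\lambda R*|q_0|+2\rho$. Moreover, $1+\lambda\|R\|_\sigma=D(-\sigma)\le e^{\|k\|_\sigma}$. Therefore
\[
\int_0^\infty e^{\sigma t}\|Q(t)\|_X\,dt\le4\|\rho\|_\sigma e^{2\|k\|_\sigma}.
\]
As $\|Q(t)\|_X$ is nonincreasing, \eqref{dupper} follows. Finally, the limit in the last assertion exists by submultiplicativity. If $R\in\R_l$, then $\rho$ vanishes on $[l,\infty)$, and the two parts together identify the limit.
\end{prf}

For a finite repair time, the design problem is thus to find
\begin{equation}
\gamma^*(l)=\sup_{R\in\R_l}\gamma(R).\label{problem}
\end{equation}

\begin{theorem}\label{Texist}
For $m<l<\infty$, the supremum in \eqref{problem} is attained. Its value does not change if only ordinary repair rates satisfying \eqref{rate} are admitted.
\end{theorem}

\begin{prf}
By Helly's theorem, $\R_l$ is compact in $L^1[0,l]$. Convergence in this space implies that the characteristic functions converge, $D_j\to D$, uniformly on each half-plane $\re s\ge-\sigma$. If $0<\sigma<\gamma(R)$, then $|D|\ge e^{-\|k\|_\sigma}$ there, so $D_j$ has no zeros there for large $j$. On the other hand, each zero of $D$ is a limit of zeros of $D_j$ by Hurwitz's theorem. Thus $\gamma\colon\R_l\to[0,\infty]$ is continuous and has a maximum.

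Each $R\in\R_l$ is an $L^1$ limit of smooth functions that decrease strictly from $1$ to $0$ on $[0,l]$. Fix two such functions, with integrals above and below $m$. Convex combinations with one of them, with weights tending to zero, correct the integrals of the approximations to $m$. The resulting laws have rates satisfying \eqref{rate}, and continuity gives the second assertion.
\end{prf}

\section{Optimal Decay Rate with Finite Repair Time}

We call $\phi$ positive definite if $\phi(x)=\int\cos(\omega x)\,\nu(d\omega)$ for a finite measure $\nu\ge0$. Then $|\phi|\le\phi(0)$. Standard examples are $e^{-\delta|x|}$ and $(1-\delta|x|)^+$ with $\delta>0$. If $\phi$ is positive definite, then so are
\begin{equation}
2\phi(x)\pm\big(\phi(x-y)+\phi(x+y)\big),\label{shift}
\end{equation}
because $\nu$ is multiplied by $2\pm2\cos\omega y$. For $\delta,y>0$ we obtain in this way
\[
\phi^\pm_{\delta,y}(x)=\frac{2e^{-\delta|x|}\pm(e^{-\delta|x-y|}+e^{-\delta|x+y|})}{2\cosh\delta y\pm2},
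\]
where the superscript records the choice of sign. Direct computation gives
\begin{align}
&\phi^\pm_{\delta,y}(0)=\frac{2}{e^{\delta y}\pm1},\qquad \phi^\pm_{\delta,y}(x)=\pm e^{-\delta x}\quad\text{for }x\ge y,\label{phi1}\\
&0\le\phi^+_{\delta,y}(x)\le e^{-\delta x}\quad\text{for }x\ge0.\label{phi2}
\end{align}

The next lemma is where the finite repair time enters. It is stated in a form that also serves in section 5.

\begin{lemma}\label{Lkey}
Let $D=1+\hat g$, where $g$ is real, integrable and zero outside $[0,l]$. Let $\sigma>0$, and suppose that $D=\exp\hat k$ for $\re s\ge-\sigma$, where $k$ is real and both $k$ and $v=xk$ lie in $L^1_\sigma$. Then for every positive definite $\phi$,
\begin{equation}
\int_0^\infty v(x)e^{\sigma x}\phi(x)\,dx\le\frac l2\,\phi(0),\label{test}
\end{equation}
and for every $y>0$,
\begin{equation}
\log D(0)\le\int_0^yk^+\,dx+\frac lye^{-\sigma y}.\label{trunc}
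\end{equation}
\end{lemma}

\begin{prf}
For $\re z\ge0$ we have $|D(z-\sigma)|\ge e^{-\|k\|_\sigma}$ and $|D(-z-\sigma)|\le(1+\|g\|_\sigma)e^{l\re z}$. Hence
\[
\Theta(z)=e^{-lz}\,\frac{D(-z-\sigma)}{D(z-\sigma)}
\]
is analytic and bounded on $\re z\ge0$. Since $g$ is real, $|\Theta|=1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle, $|\Theta|\le1$ on the half-plane. The derivative of $\log|\Theta|$ in the real direction at $z=i\omega$ is therefore nonpositive. As $\hat v=-D'/D$, this reads
\[
-l+2\re\hat v(-\sigma+i\omega)\le0.
\]
Integration against $\nu(d\omega)$ gives \eqref{test}.

Now take $\phi=\int_\sigma^\infty\phi^+_{\delta,y}\,d\delta$, which is positive definite with $\phi(0)\le2e^{-\sigma y}/y$. By \eqref{phi1}--\eqref{phi2}, the function $\theta(x)=xe^{\sigma x}\phi(x)$ takes values in $[0,1]$ and equals $1$ for $x\ge y$. Thus
\[
\log D(0)=\int_0^yk(1-\theta)\,dx+\int_0^\infty ve^{\sigma x}\phi\,dx\le\int_0^yk^+\,dx+\frac lye^{-\sigma y},
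\]
as claimed.
\end{prf}

For $R\in\R_l$ we combine \eqref{trunc} with Lemma \ref{Llog} and let $\sigma\uparrow\gamma(R)$. This gives a bound that holds for every $l>m$:
\begin{equation}
\gamma^*(l)\le\frac1y\log\frac{l}{y\int_y^\tau k_\lambda\,dx},\qquad 0<y<\tau.\label{explicit}
\end{equation}

Next we construct the designs. A system that is never repaired has characteristic function $1+\lambda/s=\exp\hat k_\lambda$. We take its $n$th root, truncate the root in the variable $x$, and raise the result to the power $n$. For $0<\alpha\le1$ write $(1+\lambda/s)^\alpha=1+\hat\kappa_\alpha(s)$. Then $\kappa_1=\lambda$, and for $\alpha<1$,
\begin{equation}
\kappa_\alpha(x)=\sum_{j\ge1}\frac{\alpha^j}{j!}k_\lambda^{*j}(x)=\frac{\sin\pi\alpha}{\pi}\int_0^\lambda e^{-ux}\Big(\frac{\lambda-u}{u}\Big)^\alpha du.\label{kappa}
\end{equation}
The last formula is verified by expanding $e^{-ux}$, evaluating the beta integrals, and comparing with the binomial series. Thus $\kappa_\alpha$ is positive and nonincreasing, with $\kappa_\alpha(0)=\alpha\lambda$ and $\int_0^\infty\kappa_\alpha\,dx=\infty$. Define $\tau_n$, $w_n$ and $R_n$ by
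\begin{align}
&1+\int_0^{\tau_n}\kappa_{1/n}\,dx=(1+\lambda m)^{1/n},\qquad w_n=\kappa_{1/n}\mathbf 1_{[0,\tau_n)},\nonumber\\
&R_n=\frac1\lambda\sum_{i=1}^n\binom niw_n^{*i}.\label{Rn}
\end{align}
By the series in \eqref{kappa}, $n\kappa_{1/n}=k_\lambda+O(1/n)$ uniformly on bounded intervals. Comparison with \eqref{tau} gives
\begin{equation}
\tau_n=\tau+O(1/n).\label{taun}
\end{equation}
The point to be checked is that \eqref{Rn} comes from a nonnegative repair rate.

\begin{lemma}\label{Ldesign}
For every $n\ge1$, $R_n$ is a repair law that vanishes on $[n\tau_n,\infty)$. Its characteristic function is $(1+\hat w_n)^n$.
\end{lemma}

\begin{prf}
Let $B_j=\sum_{i=1}^j\binom jiw_n^{*i}\ge0$, so that $1+\hat B_j=(1+\hat w_n)^j$. We show by induction that $B_j$ is nonincreasing for $1\le j\le n$. This is clear for $B_1=w_n$, so let $j\ge2$.

The truncation does not affect convolutions on $[0,\tau_n)$. Hence $B_j=\kappa_{j/n}$ on that interval, and this function is nonincreasing. Since $B_j-jw_n$ is continuous, $B_j$ is right-continuous and jumps downward at $\tau_n$. Differentiating the transforms gives $xB_j=jxw_n+j(xw_n)*B_{j-1}$, and so
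\[
B_j(x)=\frac jx\int_0^{\tau_n}y\,w_n(y)B_{j-1}(x-y)\,dy,\qquad x\ge\tau_n.
\]
This is nonincreasing in $x$ by the induction hypothesis.

Thus $R_n=B_n/\lambda$ is nonincreasing. It equals $1$ on $[0,\tau_n)$ and vanishes on $[n\tau_n,\infty)$. Its integral is $m$ by the choice of $\tau_n$.
\end{prf}

We can now prove the main result.

\begin{theorem}\label{Tmain}
For fixed $\lambda,m>0$, and with $\tau$ and $a$ given by \eqref{tau},
\begin{equation}
\gamma^*(l)=\frac1\tau\Big[\log\frac l\tau+\log\log\frac l\tau-\log a+o(1)\Big],\qquad l\to\infty.\label{main}
\end{equation}
The same expansion holds for $\gamma(R_n)$, where $n$ is the largest integer with $n\tau_n\le l$.
\end{theorem}

\begin{prf}
For $M>0$ and large $l$, let $\sigma_M(l)$ be the larger root of $l\sigma e^{-\sigma\tau}=M$. Then
\[
\tau\sigma_M(l)=\log\frac l\tau+\log\log\frac l\tau-\log M+o(1).
\]
It suffices to prove, for all large $l$, that $\gamma(R_n)\ge\sigma_M(l)$ if $M>a$, and that $\gamma^*(l)\le\sigma_M(l)$ if $M<a$.

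\emph{Step 1: the lower bound.} Let $M>a$ and $\sigma=\sigma_M(l)$. By \eqref{taun}, $n\tau/l\to1$ and $\sigma(\tau_n-\tau)\to0$. Since $k_\lambda(\tau)=a/\tau$,
\[
\|w_n\|_\sigma=\frac1n\int_0^{\tau_n}\big(k_\lambda(x)+O(1/n)\big)e^{\sigma x}\,dx=(1+o(1))\frac{a\,e^{\sigma\tau}}{n\tau\sigma}\longrightarrow\frac aM<1.
\]
Hence $(1+\hat w_n)^n$ has no zeros in $\re s\ge-\sigma$ for large $l$.

\emph{Step 2: rescaling near $x=\tau$.} Fix $M>0$, and suppose that along a sequence $l\to\infty$ there are laws $R\in\R_l$ with $\gamma(R)>\sigma=\sigma_M(l)$. We have to show that $M\ge a$. With $v$ as in \eqref{k}, put
\[
f_l(u)=v(\tau+u/\sigma),\qquad H_l(u)=e^{\lambda u/\sigma}(1-f_l(u)),\qquad u>-\sigma\tau.
\]
By Lemma \ref{Llog}, $H_l$ is nondecreasing and $H_l\ge1-a$.

Fix $u_0\in\mathbb R$ and $U>0$, and let $\Delta(u)=(1-|u|/U)^+$. Apply \eqref{test} to the two functions \eqref{shift}, with $\phi(x)=\Delta(\sigma x)$ and $y=\tau+u_0/\sigma$. For large $l$ they take the value $2$ at the origin, and $\phi(x+y)=0$ for $x\ge0$. The term $2\phi(x)$ contributes $o(1)$ to the integral by \eqref{kbound}. Thus
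\[
\Big|\int_0^\infty v(x)e^{\sigma x}\Delta(\sigma(x-y))\,dx\Big|\le l+o(1),
\]
and the substitution $x=\tau+u/\sigma$ gives
\begin{equation}
\Big|\int f_l(u)e^u\Delta(u-u_0)\,du\Big|\le M+o(1).\label{local}
\end{equation}
Since $1-f_l\ge0$, the integrals $\int H_l(u)e^u\Delta(u-u_0)\,du$ remain bounded. By monotonicity, so does $H_l(u_0-U)$. As $u_0$ is arbitrary, the functions $H_l$ are uniformly bounded on each bounded interval.

By Helly's theorem, a subsequence of $f_l$ converges pointwise and locally boundedly to a nonincreasing function $f\le a$ on $\mathbb R$. It satisfies \eqref{local} without the error term, for all $u_0$ and $U$. Taking $U=1$ and $u_0\to\infty$ shows that $f(+\infty)=0$, so $f\ge0$. Taking $u_0=0$ and $U\to\infty$, we obtain by monotone convergence
\begin{equation}
0\le f\le a,\qquad \int_{\mathbb R}f(u)e^u\,du\le M.\label{fbound}
\end{equation}

\emph{Step 3: the constraint on the mean.} Fix $Y>0$ and use \eqref{trunc} with $y=\tau+Y/\sigma$. Since $\log D(0)=\int_0^\tau k_\lambda\,dx$ and $k^+\le k_\lambda$,
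\[
\int_{\tau-Y/\sigma}^{\tau}k_\lambda\,dx\le\int_{\tau-Y/\sigma}^{\tau+Y/\sigma}k^+\,dx+\frac{Me^{-Y}}{\sigma y}.
\]
Multiplying by $\sigma\tau$ and passing to the limit yields
\begin{equation}
aY\le\int_{-Y}^Yf\,du+Me^{-Y}.\label{fmass}
\end{equation}
By \eqref{fbound}, $(f(u)-a\mathbf 1_{u<0})(e^u-1)\ge0$ for all $u$. We integrate this over $[-Y,Y]$ and use \eqref{fbound}--\eqref{fmass} to get
\[
M\ge\int_{-Y}^Yfe^u\,du\ge a(1-e^{-Y})+\int_{-Y}^Yf\,du-aY\ge a-(a+M)e^{-Y}.
\]
Letting $Y\to\infty$ gives $M\ge a$.
\end{prf}

\section{The Optimal Repair Law}

In this section, we remove the bound on the repair time. Define
\begin{equation}
k_\star=k_\lambda\mathbf 1_{[0,\tau)},\qquad R_\star=\frac1\lambda\sum_{j\ge1}\frac{k_\star^{*j}}{j!},\qquad\text{so that}\quad 1+\lambda\hat R_\star=\exp\hat k_\star.\label{Rstar}
\end{equation}
We have $0\le nw_n\le\lambda$, and $nw_n(x)\to k_\star(x)$ for $x\ne\tau$. Dominated convergence in \eqref{Rn} shows that $R_n(x)\to R_\star(x)$ for $x\ne\tau$. Hence the right-continuous function $R_\star$ is nonincreasing, with values in $[0,1]$. Its integral is $m$ by \eqref{tau}. Thus $R_\star\in\R$, and $\gamma(R_\star)=\infty$ by \eqref{Rstar}. Differentiating the transform gives
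\begin{equation}
R_\star(x)=\begin{cases}1,&x<\tau,\\[1mm] \displaystyle\frac1x\int_0^\tau(1-e^{-\lambda z})R_\star(x-z)\,dz,&x\ge\tau.\end{cases}\label{delay}
\end{equation}
Under this policy no repair is completed before the elapsed time $\tau$. At that time an impulse restores the fraction
\[
b_\star=1-R_\star(\tau)=\frac{1-e^{-\lambda\tau}}{\lambda\tau}
\]
of the devices. Afterwards $R_\star$ is positive and locally Lipschitz, so it is given by an ordinary repair rate. If $1-e^{-\lambda z}$ is replaced by $1$, then \eqref{delay} is the equation of Dickman's function in the variable $x/\tau$.

We need a substitute for Lemma \ref{Lkey}. For $\sigma<\gamma(R)$, let $\Lambda(\sigma)=\log D(-\sigma)$. This function is positive, and it is convex by H\"older's inequality.

\begin{lemma}\label{Lgrowth}
There are constants $c_0,\sigma_0>0$ such that, for all $R\in\R$ and $\sigma_0\le\sigma<\gamma(R)$,
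\begin{equation}
\Lambda'(\sigma)\ge c_0e^{\sigma\tau}/\sigma.\label{growth}
\end{equation}
Moreover, if $0<\sigma<\gamma(R)$, $y>0$ and $s\ge0$, then
\begin{equation}
\Big|\int_y^\infty k(x)e^{-sx}\,dx\Big|\le\frac{2}{e^{\sigma y}-1}\Big(\Lambda(\sigma)+\frac{\lambda}{\sigma}e^{(\lambda+\sigma)y}\Big).\label{ktail}
\end{equation}
\end{lemma}

\begin{prf}
Since $R\ge0$, we have $|D(-\sigma+i\omega)|\le D(-\sigma)$, that is, $\re\hat k(-\sigma+i\omega)\le\Lambda(\sigma)$. Hence every positive definite $\phi$ satisfies
\begin{equation}
\int_0^\infty k(x)e^{\sigma x}\phi(x)\,dx\le\Lambda(\sigma)\phi(0).\label{test2}
\end{equation}
Take $\phi=\phi^\pm_{\sigma+s,y}$, and estimate the integral over $[0,y]$ by \eqref{kbound} and $|\phi|\le\phi(0)$. By \eqref{phi1}, this gives \eqref{ktail}.

Next take $\phi=\phi^+_{\delta,y}$ in \eqref{test2}. Since $\Lambda(\sigma-\delta)=\int_0^\infty ke^{\sigma x}e^{-\delta x}\,dx$, it follows from \eqref{phi1}--\eqref{phi2} and \eqref{kbound} that
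\begin{equation}
\Lambda(\sigma-\delta)\le\int_0^yk_\lambda(x)e^{(\sigma-\delta)x}\,dx+\frac{2\Lambda(\sigma)}{e^{\delta y}+1}.\label{master}
\end{equation}
For $\sigma>1/\tau$, choose $\delta=\sigma$ and $y=\tau-1/\sigma$. As $k_\lambda\ge a/\tau$ on $[0,\tau]$, we obtain
\begin{equation}
\Lambda(\sigma)\ge\frac{e^{\sigma y}}2\int_y^\tau k_\lambda\,dx\ge\frac{a}{2e\tau}\,\frac{e^{\sigma\tau}}{\sigma}.\label{Lambdalow}
\end{equation}
Now choose $\delta=1$ and $y=\tau/2$ in \eqref{master}. Convexity gives
\[
\Lambda'(\sigma)\ge\Lambda(\sigma)-\Lambda(\sigma-1)\ge\tanh(\tau/4)\Lambda(\sigma)-\lambda\tau e^{\sigma\tau/2}.
\]
Together with \eqref{Lambdalow}, this proves \eqref{growth}.
\end{prf}

The lower bound in the next theorem is uniform in $R$. It therefore applies even when the policy is chosen with knowledge of the final time $t$.

\begin{theorem}\label{Ttime}
There are constants $C$ and $t_0$, depending only on $\lambda$ and $m$, such that for all $t\ge t_0$ and $R\in\R$,
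\begin{align}
d_R(t)&\ge\exp\Big\{-\frac t\tau(\log t+\log\log t+C)\Big\},\label{tlow}\\
d_{R_\star}(t)&\le\exp\Big\{-\frac t\tau(\log t+\log\log t-C)\Big\}.\label{tup}
\end{align}
\end{theorem}

\begin{prf}
Suppose that $d_R(t)\le e^{-(\sigma+1)t}$ for some $t\ge1$ and $\sigma\ge\sigma_0$. Submultiplicativity and Theorem \ref{Tdecay} give $\gamma(R)\ge\sigma+1$.

If $R(y)>0$, start the system from the uniform probability density on $[y,y+\varepsilon]$. As $\varepsilon\to0$, the mass of $[y+t,y+t+\varepsilon]$ at time $t$ tends to $R(y+t)/R(y)$, while its stationary mass tends to zero. Thus $R(y+t)\le d_R(t)R(y)$ for all $y$. The function $E(x)=e^{\sigma x}R(x)$ then satisfies $E(x+t)\le e^{-1}E(x)$, and so
\[
\int_0^\infty xE\,dx\le t\int_0^\infty E\,dx+\int_0^\infty xE(x+t)\,dx\le t\int_0^\infty E\,dx+\frac1e\int_0^\infty xE\,dx.
\]
All these integrals are finite. By \eqref{growth},
\[
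c_0\frac{e^{\sigma\tau}}{\sigma}\le\Lambda'(\sigma)=\frac{\lambda\int_0^\infty xE\,dx}{1+\lambda\int_0^\infty E\,dx}\le2t.
\]
If $\sigma\tau=\log t+\log\log t+C_1$ with $c_0\tau e^{C_1}>2$, this is false for large $t$. This proves \eqref{tlow}.

For \eqref{tup}, fix $y\ge0$ and put $g(x)=R_\star(x)R_\star(y)-R_\star(x+y)$. Then $g\ge0$ on $[0,\tau)$, and \eqref{delay} gives
\[
xg(x)\ge\int_0^\tau(1-e^{-\lambda z})g(x-z)\,dz,\qquad x\ge\tau.
\]
Thus $g^-(x)\le\tau^{-1}\int_0^xg^-\,dz$ for all $x$, and $g\ge0$ by Gronwall's inequality. Consequently $\rho\le R_\star$ in \eqref{dupper}. Since $\lambda\|R_\star\|_\sigma\le e^{\|k_\star\|_\sigma}$ and $\|k_\star\|_\sigma\le\lambda e^{\sigma\tau}/\sigma$, we have
\[
d_{R_\star}(t)\le\frac{4\sigma}{\lambda(e^{\sigma t}-1)}\exp\Big(\frac{3\lambda e^{\sigma\tau}}{\sigma}\Big),\qquad\sigma>0.
\]
For $t\ge e$ choose $\sigma\tau=\log t+\log\log t$. Then $e^{\sigma\tau}/\sigma\le\tau t$, and \eqref{tup} follows.
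\end{prf}

Finally, optimality to leading order already determines the policy.

\begin{theorem}\label{Tunique}
\textup{(i)} Let $R\in\R$. The solution with initial conditions \eqref{IC} satisfies
\begin{equation}
\liminf_{t\to\infty}\frac{-\log\|P(t)-P_\infty\|_X}{t\log t}\ge\frac1\tau\label{fast}
\end{equation}
if and only if $R=R_\star$.

\textup{(ii)} If $l_j\to\infty$, $\widetilde R_j\in\R_{l_j}$ and $\gamma(\widetilde R_j)/\gamma^*(l_j)\to1$, then $\widetilde R_j\to R_\star$ in $L^1[0,\infty)$.
\end{theorem}

\begin{prf}
We first show that laws $\widetilde R_j\in\R$, with associated functions $k_j$ and $\Lambda_j$, converge to $R_\star$ whenever there are numbers $\sigma_j$ with
\begin{equation}
\sigma_j<\gamma(\widetilde R_j),\qquad\sigma_j\to\infty,\qquad\Lambda_j(\sigma_j)\le e^{(\tau+o(1))\sigma_j}.\label{crit}
\end{equation}
Fix $s\ge0$. For each $y>\tau$, \eqref{ktail} and \eqref{crit} give $\int_y^\infty k_je^{-sx}\,dx\to0$. Letting $y\downarrow\tau$ and using \eqref{kbound}, we get
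\[
\int_\tau^\infty k_j(x)e^{-sx}\,dx\to0.
\]
For $s=0$, this and \eqref{mass} imply $\int_0^\tau(k_\lambda-k_j)\,dx\to0$. The integrand is nonnegative, so $k_j\to k_\lambda$ in $L^1[0,\tau]$. Hence $\hat k_j(s)\to\hat k_\star(s)$ for all $s\ge0$. By \eqref{D} and the continuity theorem for Laplace transforms, $\widetilde R_j(x)\to R_\star(x)$ for almost every $x$. All these functions have integral $m$, so they converge in $L^1$ by Scheff\'e's lemma.

To prove (ii), take $\sigma_j=\gamma(\widetilde R_j)-1$. Then $l_j=e^{(\tau+o(1))\sigma_j}$ by Theorem \ref{Tmain}, and $\Lambda_j(\sigma_j)\le\log(1+\lambda m)+\sigma_jl_j$. Thus \eqref{crit} holds.

In (i), the law $R_\star$ satisfies \eqref{fast} by \eqref{tup}. Conversely, assume \eqref{fast}. Then $\gamma(R)=\infty$ by Theorem \ref{Tdecay}. For each $\tau'>\tau$, \eqref{tail} gives $\int_t^\infty R\,dx\le C'e^{-t\log t/\tau'}$ for all $t>0$. Therefore
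\begin{align*}
\|R\|_\sigma&=m+\sigma\int_0^\infty e^{\sigma t}\int_t^\infty R\,dx\,dt\le m+C'\sigma\sup_{t>0}e^{(\sigma+1)t-t\log t/\tau'}\\
&=m+C'\sigma\exp\big(e^{(\sigma+1)\tau'-1}/\tau'\big).
\end{align*}
Thus $\Lambda(\sigma)=O(e^{\sigma\tau'})$ for every $\tau'>\tau$. The constant sequence $\widetilde R_j=R$ satisfies \eqref{crit} with $\sigma_j=j$, and hence $R=R_\star$.
\end{prf}

In particular, the impulse appears even if it is not admitted in the design. Suppose that the laws in (ii) come from ordinary rates $\mu_j$, as Theorem \ref{Texist} allows. Then $\int_0^x\mu_j$ tends to $0$ for $x<\tau$, and to a limit of at least $-\log(1-b_\star)$ for every $x>\tau$.

\section{Application to the Renewal Equation}

Let $f$ be a probability density on $[0,l]$ with mean $m$. The renewal equation $u(t)=\int_0^lf(x)u(t-x)\,dx$ has the solution $e^{st}$ exactly when $\hat f(s)=1$. Its spectral gap is
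\[
\beta(f)=\inf\{-\re s\mid s\ne0,\ \hat f(s)=1\}.
\]
Let $C_E$ be Euler's constant, so that $\int_0^yk_\lambda\,dx=\log(\lambda y)+C_E+o(1)$ as $\lambda\to\infty$. In this limit $\tau$ tends to $\tau_\infty=me^{-C_E}$.

\begin{theorem}\label{Trenewal}
For fixed $m>0$, the supremum of $\beta(f)$ over all probability densities on $[0,l]$ with mean $m$ equals
\[
\frac{e^{C_E}}{m}\Big[\log\frac lm+\log\log\frac lm+O(1)\Big],\qquad l\to\infty.
\]
\end{theorem}

\begin{prf}
Let $\bar F(x)=\int_x^\infty f$, and let $0<\sigma<\beta(f)$ and $\lambda>\sigma$. The function
\[
D(s)=(1+\lambda/s)(1-\hat f(s))=1+\hat g(s),\qquad g=\lambda\bar F-f,
\]
has no zeros in $\re s\ge-\sigma$, and $D(0)=\lambda m$. For $\re s>0$ it equals $\exp\hat k$, where
\[
k=k_\lambda-\sum_{j\ge1}f^{*j}/j\le k_\lambda
\]
is locally integrable. The last paragraph of the proof of Lemma \ref{Llog}, with $g$ in place of $\lambda R$, verifies the hypotheses of Lemma \ref{Lkey}. Letting $\lambda\to\infty$ in \eqref{trunc} gives
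\[
\log(\tau_\infty/y)\le le^{-\sigma y}/y,\qquad y>0.
\]
If $\sigma\ge2/\tau_\infty$, the choice $y=\tau_\infty-1/\sigma$ yields $e^{\sigma\tau_\infty}/\sigma\le2el$. This proves the upper bound.

For the lower bound, let $n\ge2$ and $\alpha=1/n$, and put
\[
T=m\,\Gamma(1+\alpha)^n=\tau_\infty+O(1/n).
\]
Let $(Y_1,\dots,Y_n)$ have the Dirichlet distribution with all parameters equal to $\alpha$. The variable $T/\max_iY_i$ has a density $f$ supported in $[T,nT]$. Dirichlet's integral gives
\[
\bar F(x)=\mathbb P\big(x\max_iY_i<T\big)=W^{*n}(x),\qquad W(x)=\frac{x^{\alpha-1}}{\Gamma(\alpha)}\mathbf 1_{(0,T)}(x).
\]
Hence the mean is $\hat W(0)^n=m$, and $1-\hat f(s)=s\hat W(s)^n$. It remains to locate the zeros of $\hat W$.

Put $z=sT$. If $|z|\le1$, then $\re e^{-sx}>0$ on $[0,T]$, so $\hat W(s)\ne0$. Otherwise we may assume by symmetry that $0\le\arg z\le\pi$. By Cauchy's theorem,
\[
\Gamma(\alpha)s^\alpha\hat W(s)=\Gamma(\alpha)-I(z),\qquad I(z)=\int e^{-\zeta}\zeta^{\alpha-1}\,d\zeta,
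\]
where the integral is taken along the ray $\zeta=z+ue^{i\pi/4}$, $u\ge0$. On this ray $|\zeta|\ge|z|/\sqrt2$, so $|I(z)|\le2|z|^{\alpha-1}e^{-\re z}$. The function $u^{\alpha-1}e^u$ increases for $u\ge1$. Thus, for $L\ge1$,
\[
|I(z)|\le2L^{\alpha-1}e^L\qquad\text{if }|z|\ge1\text{ and }\re z\ge-L.
\]
For $L=\log n+\log\log n-1$, the right side is asymptotic to $2n/e$, whereas $\Gamma(\alpha)\sim n$. Hence $\beta(f)\ge L/T$ for large $n$. Taking the largest $n$ with $nT\le l$ gives the lower bound.
\end{prf}

\section{Conclusion}

For a simple reparable system with prescribed mean repair time, the largest decay rate over policies based on the elapsed repair time has been found up to an error that vanishes as $l\to\infty$. The explicit laws \eqref{Rn} attain it to that accuracy. Their limit $R_\star$, which contains one impulse, is the unique fastest law when the repair time is unbounded. For a fixed $l$, we have proved that a maximizer exists and obeys \eqref{explicit}, but we have not identified it. The bounded terms in Theorems \ref{Ttime} and \ref{Trenewal} also remain undetermined. Controls that depend on the running time, such as those of \cite{AH,HLXZ}, are not covered by these bounds.

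\end{document}
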